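# Supermodularity of the Convergence Error Bound in Leader-Follower Systems: A Power Series Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clark, Bushnell, and Poovendran showed that an upper bound on the $\ell^p$ convergence error of a leader-follower system is supermodular in the leader set. Their proof combines a random walk representation, a comparison of path events, and a composition lemma. We give a direct proof that needs none of these: the bound is a sum of $p$-th powers of power series with nonnegative coefficients, and one differentiation gives the result. The proof covers all directed networks with nonnegative weights, all times $t\ge 0$, and all real $p\ge1$. We use the bound as stated in the journal version of their work, which is the infinite-gain limit of their original augmented graph formula. With finite gains, we show that this formula is supermodular when $p=1$ and the gains are equal, and can fail to be so if either condition is dropped.**

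## I. Introduction

Many networked systems are steered through a few leader nodes, while every other node averages the states of its neighbors. At any finite time the followers are still some distance from the target state, and this distance depends on which nodes lead.

In [1], the authors bounded the $\ell^p$-norm of this error by means of a set function $\hat\epsilon_t^p(S)$ that does not involve the initial state. Their main result [1, Theorem 5], restated in the journal version as [2, Theorem 3], is that $\hat\epsilon_t^p$ is supermodular in the leader set $S$. This is the property behind their greedy selection algorithms. Both proofs have three stages. The terms of the bound are identified with random walk probabilities, these probabilities are shown to be supermodular by decomposing events, and a composition lemma carries the property to their $p$-th powers. We know of no other proof of this theorem.

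Algebraic arguments are known for related objectives. Friedland and Gaubert [3, Section 3] treat traces of functions of principal submatrices of an M-matrix. They write the matrix as a multiple of the identity minus a nonnegative matrix, expand in a series, and count closed walks. Li et al. [4, Section 5] treat the inverse of an undirected grounded Laplacian. They relax the indicator vector of $S$, write each marginal gain as the integral of a derivative, and prove that the integrand is monotone by block matrix inversion. Mai and Abed [5] treat inverses for directed networks using M-matrix theory and a composition lemma.

Our proof borrows the shifted series used in [3] and the integration step of [4]. Our contribution is a relaxation of $\hat\epsilon_t^p$ for which monotonicity of the derivative can be read off from the signs of the coefficients, with the $p$-th powers already in place. The three stages above then reduce to a single calculation with no auxiliary lemma.

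Section II gives the model and definitions. Section III contains the entire proof. Section IV, which the proof does not use, reconciles the definitions of the bound in [1] and [2]. Section V gives our conclusions.

## II. System Model and Background

This section defines the error bound and recalls supermodularity.

### A. Network Model

Let $V=\{1,\dots,n\}$, and let $W_{ij}\ge0$ be the weight that node $i$ gives to node $j$, with $W_{ii}=0$ and $W_{ij}=0$ for absent links. No symmetry or connectivity is assumed. The leaders $S\subseteq V$ hold a constant state $x^*$, and each follower $i\in F\triangleq V\setminus S$ obeys

$$\dot x_i(t)=\sum_{j\in V}W_{ij}\,(x_j(t)-x_i(t)). \tag{1}$$

Let $L$ be the Laplacian of the network without leaders, so that $L_{ii}=\sum_jW_{ij}$ and $L_{ij}=-W_{ij}$ for $i\ne j$. For a matrix $A$, write $A_F$ for the principal submatrix indexed by $F$. Setting $R=e^{-tL_F}$, the solution of (1) is

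$$x_i(t)-x^*=\sum_{j\in F}R_{ij}x_j(0)-\Big(\sum_{j\in F}R_{ij}\Big)x^*,\qquad i\in F.$$

*Definition 1:* For $t\ge0$ and $1\le p<\infty$, the convergence error bound is

$$\hat\epsilon_t^p(S)\triangleq\sum_{i\in F}\bigg[\sum_{j\in F}|R_{ij}|^p+\Big|\sum_{j\in F}R_{ij}\Big|^p\bigg]. \tag{2}$$

If $S\neq\emptyset$ and $\|\mathbf x(0)\|_q\le K$, where $1/p+1/q=1$, then Hölder's inequality gives $\|\mathbf x(t)-x^*\mathbf 1\|_p\le K\,\hat\epsilon_t^p(S)^{1/p}$.

This is the function of [2, Eq. (5)]. There the row sum in (2) is written as $1-\sum_{j\in S}(P_t)_{ij}$, where $P_t$ is the state transition matrix of the whole network. The two expressions agree because $P_t$ is stochastic and its follower block is $R$.

### B. Background – Supermodular Functions

*Definition 2:* A function $f:2^V\to\mathbb R$ is supermodular if

$$f(S)-f(S\cup\{v\})\ge f(T)-f(T\cup\{v\}) \tag{3}$$

whenever $S\subseteq T\subseteq V$ and $v\in V\setminus T$.

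A standard way to verify (3) is to extend $f$ to a function on $[0,1]^n$ with a monotone gradient (see, e.g., [6]). We carry out this step explicitly. Below, $\mathbf 1_F$ is the indicator vector of $F$, $e_v$ is the $v$-th unit vector, and $\partial_v=\partial/\partial z_v$.

## III. Proposed Proof of Supermodularity

The idea is to give each node a variable $z_i$, equal to $1$ for a follower and $0$ for a leader, and to express $R$ in these variables without any minus signs.

*Theorem 1:* For all nonnegative weights $W_{ij}$, all $t\ge0$, and all $1\le p<\infty$, the function $\hat\epsilon_t^p$ of (2) is nonincreasing and supermodular on $2^V$.

*Proof:* Let $c=\max_iL_{ii}$, so that $M=cI-L$ has nonnegative entries. With $Z=\operatorname{diag}(z_1,\dots,z_n)$, define

$$Q(z)=e^{-ct}Ze^{tMZ}=e^{-ct}\sum_{k\ge0}\frac{t^k}{k!}\,Z(MZ)^k. \tag{4}$$

At $z=\mathbf 1_F$, the matrix $Z(MZ)^k$ is $(M_F)^k$ padded with zeros, so $Q(\mathbf 1_F)$ is $e^{-ct}e^{tM_F}=R$ padded with zeros. Let $a_1,\dots,a_N$ list the $n^2$ entries and the $n$ row sums of $Q$. By (4), each $a_m$ is an everywhere convergent power series in $z$ with nonnegative coefficients. Hence

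$$\hat\epsilon_t^p(S)=\Phi(\mathbf 1_{V\setminus S}),\qquad\text{where }\ \Phi=\sum_{m}a_m^p\ \text{ on }[0,1]^n.$$

Because their coefficients are nonnegative, $a_m$ and $\partial_va_m$ are nonnegative and nondecreasing in every coordinate on $[0,1]^n$. Since $p\ge1$, the same is true of the continuous function

$$\partial_v\Phi=p\sum_m a_m^{p-1}\,\partial_va_m,$$

where $a_m^0=1$. For $v\notin S$,

$$\hat\epsilon_t^p(S)-\hat\epsilon_t^p(S\cup\{v\})=\int_0^1\partial_v\Phi(\mathbf 1_{V\setminus S}-se_v)\,ds. \tag{5}$$

The integrand is nonnegative, so $\hat\epsilon_t^p$ is nonincreasing. Replacing $S$ by a superset $T$ with $v\notin T$ can only lower the coordinates of the argument, and so can only lower the integrand. This is (3). ■

*Remark:* Suppose that the network switches among finitely many topologies during $[0,t]$. Then $R$ becomes a product of matrix exponentials, and we take $Q$ to be the corresponding product of matrices (4). Its coefficients are still nonnegative, so the proof is unchanged. Averaging over a random switching signal that does not depend on $S$ recovers [2, Theorem 6].

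## IV. Connection to the Augmented Graph

In [1], the bound is introduced by adding a node $0$ with constant state $x^*$. Each leader $j$ then obeys $\dot x_j=w_j(x_0-x_j)$, where the gain $w_j$ (denoted $W_{0j}$ there) is left unspecified. The gains have no effect on the node states, since the leaders start at $x^*$. Let $\tilde L$ be the Laplacian of this system, and let $\tilde P=e^{-t\tilde L}$, which is a stochastic matrix. The formula of [1] is

$$\eta_t^p(S)\triangleq\sum_{i\in F}\|\tilde P^Te_i-e_0\|_p^p=\sum_{i\in F}\bigg[\sum_{j\in V}\tilde P_{ij}^p+\Big(\sum_{j\in V}\tilde P_{ij}\Big)^p\bigg]. \tag{6}$$

The proof in [1] treats a walk as absorbed at node $0$ as soon as it reaches a leader, which amounts to taking the gains to be infinite. The next result shows that this convention gives exactly (2), which is also the tightest of the bounds (6). It further shows that [1, Theorem 5] has to be read in this way, because it is false in general for finite gains.

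*Theorem 2:* Let the gains $w_j$, $j\in V$, be positive, finite, and independent of $S$.

(a) We have $\eta_t^p(S)\ge\hat\epsilon_t^p(S)$, and $\eta_t^p(S)\to\hat\epsilon_t^p(S)$ as $\min_jw_j\to\infty$.

(b) If $p=1$ and all gains are equal, then $\eta_t^p$ is supermodular.

(c) For each $p>1$, there are a network with equal gains and a time $t$ for which $\eta_t^p$ is not supermodular. For $p=1$, there is such an example with unequal gains.

*Proof:* (a) With the nodes ordered as $F,S,0$, the matrix $\tilde L$ is block triangular, so $\tilde P_F=R$. Thus (2) is obtained from (6) by omitting the nonnegative entries $\tilde P_{ij}$ with $i\in F$ and $j\in S$. Such an entry vanishes at $t=0$, and the equation $\frac{d}{dt}\tilde P=-\tilde P\tilde L$ gives

$$\frac{d}{dt}\tilde P_{ij}=\sum_{k\in F}\tilde P_{ik}W_{kj}-w_j\tilde P_{ij}\le\max_kW_{kj}-w_j\tilde P_{ij}.$$

Hence $\tilde P_{ij}\le(\max_kW_{kj})/w_j$, which tends to $0$.

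(b) Let $w$ be the common gain. For $i\in F$, put $h_i=\sum_{j\in V}\tilde P_{ij}=1-\tilde P_{i0}$ and $r_i=\sum_{j\in F}R_{ij}$. Column $0$ of the same matrix equation gives

$$\dot h_i=-w\sum_{j\in S}\tilde P_{ij}=w(r_i-h_i),\qquad h_i(0)=1.$$

Since $\eta_t^1=2\sum_{i\in F}h_i$ and $\hat\epsilon_t^1=2\sum_{i\in F}r_i$, it follows that

$$\eta_t^1(S)=2e^{-wt}(n-|S|)+\int_0^twe^{-w(t-s)}\,\hat\epsilon_s^1(S)\,ds.$$

The first term satisfies (3) with equality, and the integrand satisfies (3) by Theorem 1.

(c) For fixed $t$, (6) is continuous in the gains. It therefore suffices to violate (3) at some finite time with zero gains allowed, and then to replace each zero gain by the same small positive number.

For $p>1$, take $n=2$, $W_{12}=W_{21}=1$, and $w_1=w_2=0$, and let $t\to\infty$. With no leaders, each follower's row of $\tilde P$ tends to the vector with mass $1/2$ on each of nodes $1$ and $2$. With one leader, the follower's row concentrates on that leader. Since $\eta_t^p(V)=0$,

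$$\eta_t^p(\emptyset)-\eta_t^p(\{2\})\to2^{2-p},\qquad \eta_t^p(\{1\})-\eta_t^p(V)\to2.$$

As $2^{2-p}<2$, (3) fails for large $t$.

For $p=1$, take $n=3$, $W_{ij}=1$ for $i\ne j$, and $(w_1,w_2,w_3)=(1,0,0)$. If $S=\{1\}$, both follower rows concentrate on node $0$ as $t\to\infty$. If $S=\{1,j\}$ with $j\in\{2,3\}$, the follower's row tends to the vector with mass $1/2$ on each of nodes $0$ and $j$. Hence

$$\eta_t^1(\{1\})-\eta_t^1(\{1,3\})\to-1,\qquad \eta_t^1(\{1,2\})-\eta_t^1(V)\to1,$$

and (3) again fails for large $t$. ■

## V. Conclusion

We gave a direct proof that the convergence error bound (2) is nonincreasing and supermodular for all nonnegative weights, all $t\ge0$, and all real $p\ge1$. After a diagonal shift, the follower transition matrix is a power series with nonnegative coefficients in the follower indicators. The chain rule and the fundamental theorem of calculus then give both properties at once, for static or switching topologies. We also showed that (2) is the infinite-gain limit of the augmented graph formula of [1], and that supermodularity can fail if this limit is not taken.
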